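\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\diam{\operatorname{diam}}
\newcommand\vol{\mathrm{vol}}
\newcommand\mat{\mathrm{mat}}
\newcommand\cfunc{{\mathfrak C}}
\newcommand\hfunc{{\mathfrak H}}
\newcommand\rfunc{{\mathfrak R}}
\newcommand\minj{\underline{\mathcal M}^{inj}}
\newcommand\mgen{\underline{\mathcal M}^{gen}}
\newcommand\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Classifying local clustering schemes on large samples}
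\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Carlsson and M\'emoli showed that a clustering scheme which is functorial for injective distance non-increasing maps is excisive exactly when it is represented by a family of test spaces. They obtained uniqueness of single linkage by also admitting non-injective maps, which rules out sensitivity to density.

We keep only the injective maps, drop excisiveness, and classify all \emph{local} schemes by their behavior on large random samples in dimension at least two. Every finitely representable scheme is local. We prove that the large clusters of any nontrivial local scheme converge to the same sets as those of single linkage at a unique scale, and that one function $\theta$ of one variable is a complete invariant of their limiting shapes and masses. Up to closure, the functions which occur are exactly those for which $-\log(1-\theta(\lambda))/\lambda$ is non-decreasing. Finite families of explicit ultrametric test spaces approximate all of them. Without locality, an excisive scheme may have no limit.
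\end{abstract}

\maketitle

\section{Introduction}

A clustering scheme turns a finite metric space into a partition. There are a great many such schemes, and one way to organize them is to ask which ones satisfy a short list of conditions. Kleinberg \cite{kleinberg} found three natural conditions that no scheme satisfies. Carlsson and M\'emoli \cite{cm} obtained positive results from \emph{functoriality}, the requirement that maps between data sets send clusters into clusters. They considered the category $\mgen$ of all distance non-increasing maps and its subcategory $\minj$ of injective ones. Their classification relates two properties.
\begin{itemize}
\item \emph{Excisiveness}: a cluster, when clustered on its own, stays in one piece.
\item \emph{Representability}: the clusters arise by chaining together images of the members of a fixed family $\Omega$ of test spaces.
\end{itemize}

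\begin{theorem}[\cite{cm}]\label{thm:cm}
A clustering functor on $\minj$ or $\mgen$ is excisive if and only if it is representable. A clustering functor on $\mgen$ which joins a two-point space exactly when its diameter is at most $\delta$ is single linkage at scale $\delta$.
\end{theorem}

Schemes that respond to density are functorial only on $\minj$, and there the theorem leaves much open. It says nothing about non-excisive schemes. Its parameter $\Omega$ is an arbitrary family of metric spaces, which the proof takes to be all the clusters the scheme ever produces. It also does not tell us how different two schemes can be when applied to data.

Later work carried representability to directed networks \cite{cms}, directed graphs \cite{mp} and simple graphs \cite{agdur}, and functoriality to overlapping clusters \cite{cgs}. M\'emoli and Pinto \cite{mp} showed that all vertex-preserving endofunctors of directed graphs become representable once the test objects carry two marked points. In these representation theorems the parameter is still an arbitrary family of test objects. In this paper we reduce it to one monotone function, by comparing schemes on large samples.

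\subsection{Overview of methods and results}
We call a functor on $\minj$ \textbf{local} if its clusters are generated by the clusters of subsets of bounded diameter. All finitely representable functors are local, and so are many non-excisive ones. We draw $n$ points from a continuous density $f$ on a manifold of dimension $d\geq2$, and rescale them to have $tf$ points per unit volume. To each nontrivial local functor $\cfunc$ we attach a function $\theta_\cfunc$, its \textbf{profile}, and the \textbf{threshold} $\lambda_\cfunc$ at which this function becomes positive. Both depend only on $\cfunc$ and $d$. We prove the following.

\begin{enumerate}
\item \textbf{A complete invariant} (Theorem \ref{thm:limit}). For all but countably many $t$, the clusters holding a positive fraction of the sample converge to the connected components of $\{tf>\lambda_\cfunc\}$, with mass density $\theta_\cfunc(tf)f$.
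\item \textbf{Uniqueness on $\minj$} (Theorems \ref{thm:unique} and \ref{thm:hier}). The limiting sets are those of single linkage at exactly one scale. The same holds for hierarchical schemes.
\item \textbf{Classification without excisiveness} (Theorem \ref{thm:class}). The closure of the set of profiles consists exactly of the functions $1-e^{-\lambda g(\lambda)}$ with $g$ non-decreasing. Each is a limit of profiles of \emph{finitely} representable functors, whose test spaces come from one explicit three-parameter family.
\item \textbf{Locality cannot be dropped} (Theorem \ref{thm:nonlocal}). There is an excisive functor, lying between two single linkage functors, whose large clusters do not converge.
\end{enumerate}

These statements concern limits. For (2) this is unavoidable, since exact uniqueness is false on $\minj$.

For single linkage itself, the relation between large clusters and superlevel sets is due to Hartigan \cite{hartigan} and Penrose \cite{penrose}, and theirs is the closest earlier result to (1). Chaudhuri and Dasgupta \cite{cd} proved consistency of robust single linkage with a number of neighbors that grows with $n$. Hauseux, Avrachenkov and Zerubia \cite{haz} used percolation to compare particular algorithms. Superlevel sets have also been derived from axioms placed directly on densities \cite{ac}. Here the scheme is unspecified, and the axioms concern only finite metric spaces.

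The proof of (1) rests on a simple consequence of functoriality: any sufficiently crowded small set is a single cluster. Adding points therefore glues together whatever lies near them, and this lets us use percolation theory without knowing the scheme. Below the threshold we follow Duminil-Copin, Raoufi and Tassion \cite{drt}, whose method has been applied to particular Poisson models in \cite{lpy,hv}. Above it we adapt the renormalization of Grimmett and Marstrand \cite{gm}. Functoriality under contractions then transfers these estimates from $\R^d$ to manifolds.

\subsection{Organization of the paper}
Section \ref{sec:prelim} fixes notation and lists the tools we quote. Local functors are introduced in Section \ref{sec:local} and their invariants in Section \ref{sec:inv}. Section \ref{sec:standard} contains the main theorems, and Section \ref{sec:hier} the hierarchical version. Section \ref{sec:disc} records what remains open.

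\section{Preliminaries}\label{sec:prelim}

A \emph{morphism} is an injective distance non-increasing map. We write $a\cdot X$ for the space $X$ with all distances multiplied by $a$, and $\Delta_k(\delta)$ for the space of $k$ points at mutual distance $\delta$.

\begin{definition}
A \textbf{clustering functor} $\cfunc$ assigns to each finite metric space $X$ a partition $\cfunc(X)$ of $X$, so that every morphism $X\to Y$ maps each block of $\cfunc(X)$ into a block of $\cfunc(Y)$. It is \textbf{nontrivial} if some block of some space has more than one point.
\end{definition}

For a family $\Omega$ of finite metric spaces, $\cfunc^\Omega(X)$ is the finest partition in which the image of each morphism $\omega\to X$, $\omega\in\Omega$, lies in one block. A functor is \emph{finitely representable} if it equals $\cfunc^\Omega$ for a finite $\Omega$. Single linkage at scale $\delta$ is $\rfunc_\delta=\cfunc^{\{\Delta_2(\delta)\}}$.

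Throughout, $d\geq2$ is fixed, balls $B(x,r)$ are closed, $v_d$ is the volume of the unit ball of $\R^d$, and $\eta_\lambda$ is a Poisson process of intensity $\lambda$ on $\R^d$. The letters $c,C$ denote positive constants that may change from line to line. We write ``w.h.p.'' for ``with probability tending to one''.

For Poisson processes we use ergodicity, the Mecke formula and the Harris--FKG inequality \cite{lp}. We also use the Margulis--Russo formula and the Poincar\'e inequality \cite{lp}: if $E$ is an increasing event determined by a bounded region, then
\begin{equation}\label{eq:russo}
\frac{d}{d\lambda}\PP(\eta_\lambda\in E)=\int\PP(\eta_\lambda\notin E,\ \eta_\lambda\cup\{x\}\in E)\,dx\ \geq\ \frac1\lambda\operatorname{Var}(1_E).
\end{equation}
By \cite{lss}, a $j$-dependent site percolation on $\Z^d$ whose marginals tend to $1$, with $j$ fixed, dominates Bernoulli percolation with a parameter tending to $1$. Applying this to the complement, if the marginals are small enough there is almost surely no infinite cluster, even when diagonal steps are allowed. Finally, we need a standard contour estimate.

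\begin{lemma}\label{lem:peierls}
There is $p<1$ such that, in Bernoulli bond percolation with parameter $p$ on any box of $\Z^d$ having between $T$ and $T^4$ vertices along each side, $T\geq 2$, any two vertices are connected with probability at least $2^{-d}$.
\end{lemma}
\begin{proof}
Changing one coordinate at a time and using Harris's inequality, it suffices to get the bound $1/2$ in a planar rectangle. A minimal set of edges separating two vertices is dual to a circuit, or to a path with both ends on the boundary. If it has $j<T$ edges, it cannot join opposite sides, so it lies within distance $Cj$ of one of the two vertices. If $j\geq T$, it has at most $CT^8\leq Cj^8$ possible starting points. The probability of separation is thus at most $\sum_{j\geq1}Cj^83^j(1-p)^j$, which is below $1/2$ for $p$ near $1$.
\end{proof}

\section{Local functors}\label{sec:local}

\subsection{Definitions and examples}

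\begin{definition}[\bf Local functors]
Fix a clustering functor $\cfunc$ and $r>0$. Distinct points $x,y$ of a metric space $\xi$ are \textbf{linked} if they lie in one block of $\cfunc(Y)$ for some finite $Y\subset\xi$ with $\diam Y\leq r$. The \textbf{clusters} of $\xi$ are the connected components of the graph of links. We say that $\cfunc$ has \textbf{range} $r$ if the clusters of every finite space $X$ are the blocks of $\cfunc(X)$. It is \textbf{local} if it has some range.
\end{definition}

Note that clusters make sense for infinite sets such as $\eta_\lambda$.

\begin{example}
If all members of $\Omega$ have diameter at most $r$, so do their images, and $\cfunc^\Omega$ has range $r$. In particular finitely representable functors are local. This includes the functors $\cfunc^{\{\Delta_k(1)\}}$, which for $k\geq3$ differ from every $\rfunc_\delta$.
\end{example}

\begin{example}[\bf A local functor that is not excisive]
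As in DBSCAN \cite{dbscan}, call $x$ a core point if at least two other points lie within distance $1$ of it. Chain together core points at distance at most $1$, and leave the other points alone. This functor has range $3$. On $\{0,1,2,3\}\subset\R$ it produces the block $\{1,2\}$, which it splits when applied again.
\end{example}

\subsection{Links and gluing}\label{sec:gluing}
From here to the end of \S\ref{sec:limit}, $\cfunc$ is nontrivial and local. In the proofs we take its range to be $1$. This is only a change of unit, since $X\mapsto\cfunc(r\cdot X)$ has range $1$ when $\cfunc$ has range $r$. Two facts are immediate.
\begin{itemize}
\item[(L1)] Morphisms carry links to links. In particular, links are preserved by isometries and by the addition of points.
\item[(L2)] The links at $x\in\xi$ have length at most $1$ and are determined by $\xi\cap B(x,1)$.
\end{itemize}

Choose a space $\omega$ with distinct points $a,b$ in one block. Let $k_0=|\omega|$, and let $s_0\in(0,1]$ be at most the least nonzero distance in $\omega$. Tile $\R^d$ by half-open cubes of side $h=s_0/(2\sqrt d)$, called \emph{cells}. They have diameter at most $1/2$. A cell is \emph{full} for a locally finite set $\xi\subset\R^d$ if it contains at least $k_0$ points of $\xi$. We say that $\xi$ \emph{fills} $A\subset\R^d$ if every cell meeting $A$ is full.

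\begin{lemma}[\bf Gluing]\label{lem:glue}
If $\xi$ fills a bounded connected set $A$, then the points of $\xi$ in the cells meeting $A$, taken on their own, form a single cluster.
\end{lemma}
\begin{proof}
Let $Y$ be the set of points in two full cells whose closures meet, possibly the same cell. Then $|Y|\geq k_0$ and $\diam Y\leq s_0$. Given distinct $x,y\in Y$, any injection $\omega\to Y$ with $a\mapsto x$ and $b\mapsto y$ is a morphism, so $x$ and $y$ are linked. As $A$ is connected, any two cells meeting it are joined by a chain of such pairs.
\end{proof}

\begin{remark}[\bf Measurability is automatic]\label{rem:meas}
For a metric $\varrho$ on $\{1,\dots,j\}$, let $\tau(\varrho)\in[0,\infty]$ be the supremum of the $a>0$ for which $1$ and $2$ share a block under $a\varrho$. By functoriality they do so for all $a<\tau(\varrho)$, and $\tau(\varrho')\geq\tau(\varrho)/\alpha$ whenever $\varrho'\leq\alpha\varrho$. Hence $\tau$ is continuous. Among $j$-tuples of points of a manifold, the set $\{\tau=a\}$ is null for all but countably many $a\in(0,\infty)$. In $\R^d$ it is null for all such $a$, because these sets are dilates of one another. So the events below are measurable for the completed measures, once countably many scales are discarded on manifolds.
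\end{remark}

\section{Invariants of local functors}\label{sec:inv}

\begin{definition}
The \textbf{profile} and the \textbf{threshold} of $\cfunc$ in dimension $d$ are
$$\theta_\cfunc(\lambda)=\PP\big(\text{the cluster of $0$ in $\eta_\lambda\cup\{0\}$ is infinite}\big),\qquad
\lambda_\cfunc=\inf\{\lambda:\theta_\cfunc(\lambda)>0\}.$$
\end{definition}

The profile is non-decreasing by (L1), and $0<\lambda_\cfunc<\infty$. Indeed, by (L2) the expected number of self-avoiding paths of $j$ links from $0$ is at most $(\lambda v_d)^j$. For large $\lambda$ the full cells percolate, and Lemma \ref{lem:glue} applies. By the Mecke formula and ergodicity, $\eta_\lambda$ almost surely has an infinite cluster if $\lambda>\lambda_\cfunc$, and none if $\lambda<\lambda_\cfunc$. We need finite-volume versions of both facts.

\subsection{The case of $\lambda<\lambda_\cfunc$}
For an integer $\ell\geq1$, let $q_\ell(\lambda)$ be the probability that some cluster of $\eta_\lambda$ meets both $B(0,1)$ and $\{|x|\geq\ell\}$. Put $q_0=1$.

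\begin{lemma}\label{lem:sub}
If $\lambda<\lambda_\cfunc$, then $q_\ell(\lambda)\leq Ce^{-c\ell}$ for all $\ell$.
\end{lemma}
\begin{proof}
We quote two results. The OSSS inequality (\cite{osss}, \cite[\S2.3]{drt}) says that if an algorithm decides an event $E$ in a product space by revealing coordinates, then $\operatorname{Var}(1_E)\leq\sum_Q\PP(Q\text{ is revealed})\operatorname{Inf}_Q$. Here $\operatorname{Inf}_Q$ is the probability that resampling coordinate $Q$ changes $1_E$. Next, \cite[Lemma 3]{drt} concerns a convergent, uniformly bounded sequence of non-negative increasing differentiable functions on a compact interval, with $F_\ell'\geq\ell F_\ell/\sum_{i<\ell}F_i$. It gives a point $\beta$ of the interval such that $F_\ell(\lambda)$ decays exponentially for $\lambda<\beta$, and $\lim F_\ell(\lambda)\geq\lambda-\beta$ for $\lambda>\beta$.

The event defining $q_\ell$ is determined by the cells meeting $B(0,\ell+1)$, which we take as coordinates. For $1\leq j\leq\ell$, first reveal the cells within distance $1$ of the annulus $A_j=\{j\leq|x|\leq j+1\}$. Then keep revealing the cells within distance $1$ of any point known to be joined by links to a point in $A_j$. By (L2) this finds all clusters meeting $A_j$, so it decides the event.

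A cell with center $z$ is revealed only if $||z|-j|\leq3$, or some cluster meets both $B(z,2)$ and $A_j$. Covering $B(z,2)$ by unit balls bounds the probability by $Cq_i$, where $i=\max(0,\lfloor||z|-j|\rfloor-3)$. Averaging the OSSS inequality over $j$ gives
$$q_\ell(1-q_\ell)\leq\frac C\ell\Big(\sum_{i<\ell}q_i\Big)\sum_Q\operatorname{Inf}_Q.$$
Now $\operatorname{Inf}_Q$ is twice the expected conditional variance given the points outside $Q$. Applying \eqref{eq:russo} in each cell yields $\sum_Q\operatorname{Inf}_Q\leq2\lambda q_\ell'$. Also $1-q_\ell\geq e^{-\lambda v_d}$. So the quoted lemma applies to $F_\ell=Cq_\ell$ on $[0,\lambda_\cfunc]$. Since $\lim q_\ell$ vanishes below $\lambda_\cfunc$, we must have $\beta=\lambda_\cfunc$.
\end{proof}

\subsection{The case of $\lambda>\lambda_\cfunc$}
A \emph{box} in $\R^d$ will mean a product of intervals that is a union of cells.

\begin{lemma}\label{lem:super}
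Let $\lambda>\lambda_\cfunc$. There are $c>0$ and $T_0$ with the following property. If $\Gamma$ is a box with all sides in $[T,T^3]$, where $T\geq T_0$, and $Q,Q'$ are cells of $\Gamma$, then with probability at least $c$ both cells are full and their points lie in one cluster of $\eta_\lambda\cap\Gamma$.
\end{lemma}

The event in the lemma is increasing, by Lemma \ref{lem:glue}. The proof follows the plan of \cite{gm}, and explores the whole current cluster at each step, as in \cite{mt}.

\begin{proof}
Fix $\lambda_0\in(\lambda_\cfunc,\lambda)$, take $p$ from Lemma \ref{lem:peierls}, and put $\gamma=(1-p)/3$. We will choose large constants $I,m,N$, in this order and independently of $\Gamma$.

\medskip\noindent(1) \emph{Aiming.} We claim that there are $\eps_m\to0$ such that, whenever $u=|w-z|\geq m+40$,
\begin{equation}\label{eq:aim}
\PP\big(\text{no cluster of $\eta_{\lambda_0}\cap B(z,2u)$ meets both $B(z,m)$ and $B(w,u/20)$}\big)\leq\eps_m.
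\end{equation}
The annulus $\{u\leq|x-z|\leq u+1\}$ is covered by $J=J(d)$ rotations of $B(w,u/20)$ about $z$. If $B(z,m)$ meets an infinite cluster, following a path to this annulus shows that one of the $J$ rotated connections exists. By isometry invariance and Harris--FKG, the $J$th power of the left side of \eqref{eq:aim} is at most the probability that $B(z,m)$ meets no infinite cluster. This tends to $0$ as $m\to\infty$.

\medskip\noindent(2) \emph{Exploration.} Let $\mathcal G$ be the box of $\Z^d$ formed by the $v$ with $B(Nv,5N)\subset\Gamma$. For large $T$, Lemma \ref{lem:peierls} applies to $\mathcal G$. For an edge $e=vv'$ of $\mathcal G$, put $D_e=B(Nv,4N)\cup B(Nv',4N)$. Each point lies in at most $\kappa=\kappa(d)$ of these sets. Let $\eta=\eta_{\lambda_0}$, and take further independent Poisson processes of intensity $(\lambda-\lambda_0)/(2\kappa+1)$: one process $\zeta_0$ on $\Gamma$, and two processes $\zeta_e,\zeta_e'$ on each $D_e$. The union of all these processes can be coupled inside $\eta_\lambda$.

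Choose $o,o'\in\mathcal G$ so that the convex sets $F=\Gamma\cap B(No,7\sqrt dN)$ and $F'=\Gamma\cap B(No',7\sqrt dN)$ contain $Q$ and $Q'$ respectively. Condition on $\zeta_0$ filling $F$. This has probability bounded below independently of $\Gamma$.

We start with the configuration $(\eta\cap\Gamma)\cup\zeta_0$ and enlarge it in steps. At each stage, $K$ is the current cluster containing the points of $Q$, and $S$ is the union of the cells within distance $1$ of $K$. A vertex $v$ is \emph{reached} if $B(z,m)\subset S$ for some $z\in B(Nv,N/4)$. The vertex $o$ is reached at the start, and we declare it active. At each step we take the first untested edge $e=vv'$ with $v$ active and $v'$ inactive. We test it by adding $\zeta_e$ and then $\zeta'_e$, and we activate $v'$ if it is now reached.

The \emph{history} consists of the processes added so far, the set $S$, and $\eta\cap S$. The sets $S$ increase from step to step. So, by (L2) and induction, for each fixed union of cells $S_0$ the event $\{S=S_0\}$, and the course of the exploration on this event, are determined by $\eta\cap S_0$ and the added processes. Given the history, $\eta\setminus S$ is therefore a Poisson process of intensity $\lambda_0$ off $S$. The unused processes keep their laws and are independent of it.

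\begin{claim}
Given the history, each test activates $v'$ with probability at least $p$.
\end{claim}

We prove this in the next two steps. Let $B(z,m)\subset S$ with $z\in B(Nv,N/4)$, and write $w=Nv'$, $D=B(Nv,3N)$ and $B=B(w,N/10)$.

\medskip\noindent(3) \emph{Approaching $w$.} We show that, with probability at least $1-2\gamma$, the cluster $K$ meets $B(w,N/8)$ once $\zeta_e$ has been added. If $S$ meets $B$ this is already so, for $N\geq80$. Assume then that $S\cap B=\emptyset$. Let $Y$ be the union of the clusters of $(\eta\cap D)\setminus S$ that meet $B$, and let $W$ be the set of cells of $S$ within distance $1$ of $Y$.

Complete $\eta\setminus S$ to a Poisson process $\tilde\eta$ of intensity $\lambda_0$ on $\R^d$ by an independent sample in $S$. Suppose that the cells of $W$ receive no point. By (L2), the set $Y$ is then a union of clusters of $\tilde\eta\cap D$. It contains $\tilde\eta\cap B$ and avoids $S$, so no cluster of $\tilde\eta\cap D$ meets both $B(z,m)$ and $B$. As $u=|w-z|\in[3N/4,5N/4]$, we have $B(z,2u)\subset D$ and $B(w,u/20)\subset B$. Thus \eqref{eq:aim} gives, conditionally on the history,
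$$\EE\, e^{-\lambda_0h^d|W|}\leq\eps_m,\qquad\text{and hence}\qquad\PP(|W|<I)\leq e^{\lambda_0h^dI}\eps_m.$$

If $y$ is the center of a cell of $W$, then $B(y,2)$ contains a point of $K$ and a point of $Y$. If $\zeta_e$ fills this ball, Lemma \ref{lem:glue} shows that the new cluster $K$ meets $B$. Among $I$ such centers, at least $cI$ are more than $6$ apart. Their balls are filled independently, each with a probability bounded below independently of $I,m,N$. Choose $I$ so that one of them is filled with probability at least $1-\gamma$. Then choose $m$ so that $e^{\lambda_0h^dI}\eps_m\leq\gamma$.

\medskip\noindent(4) \emph{Reaching $v'$.} Suppose that $K$ now meets $B(w,N/8)$. It also has a point within distance $2$ of $z$, hence outside $B(w,N/4)$. Links have length at most $1$, so $K\cap B(w,N/4)$ contains at least $cN/m$ points $x_i$ at mutual distance at least $2m+2$. The process $\zeta'_e$ fills the balls $B(x_i,m)$ independently, each with a probability bounded below independently of $N$. For large $N$ it fills one of them with probability at least $1-\gamma$. By Lemma \ref{lem:glue} that ball lies in the new set $S$, so $v'$ is reached. This proves the claim.

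\medskip\noindent(5) \emph{Conclusion.} No edge is tested twice. By the claim, the final active set dominates the cluster of $o$ in Bernoulli percolation with parameter $p$ on $\mathcal G$. So it contains $o'$ with probability at least $2^{-d}$, and then $K$ meets $F'$. Thus, with probability bounded below, $\eta_\lambda$ fills $F$ and the cluster of $\eta_\lambda\cap\Gamma$ containing the points of $Q$ meets $F'$. This event is increasing. Intersect it with the event that $\eta_\lambda$ fills $F'$, and apply Harris--FKG and Lemma \ref{lem:glue}.
\end{proof}

\section{Standard Clustering}\label{sec:standard}

Let $M$ be a complete connected smooth Riemannian manifold of dimension $d$ without boundary, and let $f$ be a continuous, compactly supported probability density on $M$. Let $X_n$ consist of $n$ independent points with density $f$, with the Riemannian distance $d_M$. For $t>0$ put
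$$X_{n,t}=(n/t)^{1/d}\cdot X_n.$$
We regard the blocks of $\cfunc(X_{n,t})$ as subsets of $(M,d_M)$.

\subsection{A limit theorem}\label{sec:limit}

\begin{theorem}\label{thm:limit}
Let $\cfunc$ be a nontrivial local clustering functor. For all but countably many $t>0$ the following holds. For each connected component $U$ of $\{tf>\lambda_\cfunc\}$, let $G_n(U)$ be a block of $\cfunc(X_{n,t})$ with the most points in $U$.
\begin{enumerate}
\item[(a)] The Hausdorff distance between $G_n(U)$ and $U$ tends to $0$ in probability. If $U\neq U'$, then $G_n(U)\neq G_n(U')$ w.h.p.
\item[(b)] For every Borel set $A\subset M$,
$$\frac{|G_n(U)\cap A|}{n}\longrightarrow\int_{A\cap U}\theta_\cfunc(tf)\,f\,d\vol\quad\text{in probability.}$$
\item[(c)] For each $\eps>0$ there are finitely many components $U_i$ such that, w.h.p., every block other than the $G_n(U_i)$ has fewer than $\eps n$ points.
\end{enumerate}
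\end{theorem}

We call the closures of the sets $U$ the \emph{limit shapes} of $\cfunc$, and the measures in (b) its \emph{limit masses}.

We first specify the values of $t$. Put $b_*=\lambda_\cfunc/t$. For a component $U$ of $\{f>b_*\}$ and $0<b<b_*$, let $U_b$ be the component of $\{f>b\}$ containing $U$. Apart from the exclusions of Remark \ref{rem:meas}, we require:
\begin{itemize}
\item[(T1)] for almost every $x$, the function $\theta_\cfunc$ is continuous at $tf(x)$, and $f(x)\neq b_*$;
\item[(T2)] if $U\neq U'$, then $U_b\neq U'_b$ for some $b<b_*$;
\item[(T3)] $U_b\to U$ in Hausdorff distance as $b\uparrow b_*$, for each $U$.
\end{itemize}
Each condition excludes only countably many $t$. For (T1), $\theta_\cfunc$ has countably many jumps, and only countably many level sets of $f$ have positive volume. For the others, let $y,y'$ range over a countable dense subset of $M$, and let $V_b(y)$ be the component of $y$ in $\{f>b\}$. If (T2) fails, then $b_*=\sup\{b:y'\in V_b(y)\}$ for some $y,y'$. For (T3), exclude the jumps of the monotone functions $b\mapsto d_M(y',V_b(y))$ on $(0,f(y))$. The $1$-Lipschitz functions $d_M(\cdot,U_b)$ then converge to $d_M(\cdot,U)$ on a dense set, hence uniformly on the support of $f$.

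Fix such a $t$, and write
$$a_n=(n/t)^{1/d},\qquad\rho=a_nd_M,\qquad L=\sqrt{a_n},\qquad\mu=\theta_\cfunc(tf)f\,\vol.$$
Links in $M$ are taken with respect to $\rho$, and $B_\rho$ denotes a $\rho$-ball. For finite $\xi\subset M$, let $Z(\xi)$ be the set of $x\in\xi$ whose cluster leaves $B_\rho(x,20dL)$. It increases with $\xi$. Let $\Pi_s$ be a Poisson process on $M$ with intensity $snf\,\vol$. For $s<1<s'$ we can couple so that $\Pi_s\subset X_n\subset\Pi_{s'}$ w.h.p.

\begin{lemma}\label{lem:chart}
For every $\gamma>0$ there is $r_0>0$ with the following property. For each $n$ and each $y$ in the support of $f$, there are maps $\psi,\varphi:B_\rho(y,a_nr_0)\to\R^d$, sending $y$ to $0$, such that
$$\tfrac12\rho(x,x')\leq|\psi(x)-\psi(x')|\leq\rho(x,x')\leq|\varphi(x)-\varphi(x')|\leq2\rho(x,x').$$
Their images are balls about $0$. For $s\leq2$, each map takes $\Pi_s$ to a Poisson process on its image whose intensity is everywhere within $\gamma$ of $stf(y)$.
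\end{lemma}
\begin{proof}
Given $\alpha\in(1,\sqrt2)$, normal coordinates $\exp_y^{-1}$ are $\alpha$-bi-Lipschitz on balls of some radius $r_0$, uniformly on the compact support of $f$. Take $\psi=\alpha^{-1}a_n\exp_y^{-1}$ and $\varphi=\alpha a_n\exp_y^{-1}$. The image intensities differ from $stf$ by a factor in $[\alpha^{-2d},\alpha^{2d}]$. Take $\alpha$ close to $1$ and $r_0$ small, using the uniform continuity of $f$.
\end{proof}

By (L1), $\psi$ carries links of $M$ to Euclidean links, and $\varphi^{-1}$ carries Euclidean links to links of $M$. As $L=o(a_n)$, everything within distance $CL$ of $y$ lies in these charts for large $n$.

\begin{lemma}\label{lem:mass}
Let $A\subset M$ be Borel and $\eps>0$. For $s$ close enough to $1$, w.h.p.\ $|Z(\Pi_s)\cap A|/n$ is within $\eps$ of $\mu(A)$. Consequently $|Z(X_n)\cap A|/n\to\mu(A)$ in probability.
\end{lemma}
\begin{proof}
Let $\pi_n(x)=\PP(x\in Z(\Pi_s\cup\{x\}))$, and suppose that $0<\lambda<stf(x)<\lambda'$. Using $\varphi$ at $x$ gives $\pi_n(x)\geq\theta_\cfunc(\lambda)$ for large $n$. Using $\psi$ bounds $\pi_n(x)$ by the probability that the cluster of $0$ in $\eta_{\lambda'}\cup\{0\}$ leaves $B(0,L)$, which tends to $\theta_\cfunc(\lambda')$. By the Mecke formula,
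$$\EE|Z(\Pi_s)\cap A|/n=s\int_A\pi_nf\,d\vol.$$
By Fatou's lemma, dominated convergence and (T1), the upper and lower limits of this quantity tend to $\mu(A)$ as $s\to1$.

For fixed $x\neq y$ and large $n$, the events $x\in Z(\Pi_s\cup\{x,y\})$ and $y\in Z(\Pi_s\cup\{x,y\})$ depend on disjoint balls. They are then independent, with probabilities $\pi_n(x)$ and $\pi_n(y)$. The two-point Mecke formula and dominated convergence give $\operatorname{Var}|Z(\Pi_s)\cap A|=o(n^2)$. This proves the first assertion. The second follows from the coupling.
\end{proof}

\begin{lemma}\label{lem:valley}
If $b<b_*$, then w.h.p.\ $Z(X_n)$ does not meet $\{f\leq b\}$.
\end{lemma}
\begin{proof}
Choose $s\in(1,2)$ and $\lambda$ with $stb<\lambda<\lambda_\cfunc$. Cover the part of the support where $f\leq b$ by $O(n)$ unit $\rho$-balls centered in it. Using $\psi$, each ball meets $Z(\Pi_s)$ with probability at most $q_{\lfloor L\rfloor}(\lambda)$. This is $o(1/n)$ by Lemma \ref{lem:sub}.
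\end{proof}

This proof did not use (T1)--(T3).

\begin{lemma}\label{lem:one}
Let $K\subset\{f>b_*\}$ be compact and connected, and let $s<1$ satisfy $sf>b_*$ on $K$. There is a coupling in which, w.h.p., $\Pi_s\subset X_n$ and a single block of $\cfunc(X_{n,t})$ contains $Z(\Pi_s)\cap K$ and comes within $\rho$-distance $2L$ of every point of $K$.
\end{lemma}
\begin{proof}
Write $\Pi=\Pi_s$, and let $\Pi'$ be an independent copy of $\Pi_{(1-s)/2}$. We couple so that $\Pi\cup\Pi'\subset X_n$ w.h.p. We show that, uniformly in $y\in K$, the following hold with probability $1-o(1/n)$.
\begin{itemize}
\item[(E)] Some cluster of $\Pi$ meets $B_\rho(y,L)$ and leaves $B_\rho(y,10dL)$.
\item[(U)] All clusters of $\Pi$ that meet $B_\rho(y,3L)$ and leave $B_\rho(y,9dL)$ lie in one cluster of $\Pi\cup\Pi'$.
\end{itemize}
This suffices. Cover $K$ by $O(n)$ balls $B_\rho(y_i,L)$ with $y_i\in K$, and suppose that (E) and (U) hold at all the $y_i$. If $\rho(y_i,y_j)\leq2L$, then (U) at $y_i$ joins the clusters given by (E) at $y_i$ and $y_j$. Since $K$ is connected, all these clusters lie in one block. By (U), so does each point of $Z(\Pi)\cap K$.

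Identify a neighborhood of $y$ with its image under $\varphi$. There, $\Pi$ has intensity at least some $\lambda>\lambda_\cfunc$, and $\Pi'$ has intensity at least some positive constant, uniformly in $y$ and $n$.

For (E), take $c\sqrt L$ disjoint parallel boxes, each meeting $B(0,L/2)$, with length about $30dL$ and other sides in $[\sqrt L,\sqrt L+1]$. Each has a cell inside $B(0,L)$ and a cell outside $B(0,20dL)$. By Lemma \ref{lem:super} and independence, (E) fails with probability at most $e^{-c\sqrt L}$.

For (U) we expose successive shells, as in \cite[\S7.4]{grimmett}. Take boxes $\Lambda_j=[-r_j,r_j)^d$, $0\leq j\leq J$, with $6L<r_0$, $r_J\leq7L$, $r_{j+1}-r_j\geq\sqrt L$ and $J\geq\sqrt L/2$. The shell $\Lambda_{j+1}\setminus\Lambda_j$ is a union of $2d$ boxes to which Lemma \ref{lem:super} applies with $T=\sqrt L$. Any two of these boxes overlap, or both overlap a third. By Harris--FKG, any two given cells of the shell are, with probability at least $c$, full for $\Pi$ and joined using only points of $\Pi$ in the shell.

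Condition on $\Pi\cap\Lambda_0$ and fix two of its points $x,x'$. Let $\mathcal F_j$ be generated by $\Pi\cap\Lambda_j$ and $\Pi'\cap[-r_j+10,r_j-10]^d$. Let $E_j\in\mathcal F_j$ be the event that the clusters of $x$ and $x'$ in $\Pi\cap\Lambda_j$ contain points $x_j$ and $x_j'$ within Euclidean distance $2$ of the complement of $\Lambda_j$. On $E_j$, choose such points, and cells $Q,Q'$ of the next shell meeting $B(x_j,3)$ and $B(x_j',3)$, in an $\mathcal F_j$-measurable way.

Say that trial $j$ succeeds if $\Pi'$ fills these two balls, and $Q,Q'$ are full and joined by $\Pi$ in the shell. The outcome is $\mathcal F_{j+1}$-measurable. On $E_j$, success has probability at least $c$ given $\mathcal F_j$. By Lemma \ref{lem:glue}, a success puts $x$ and $x'$ in one cluster of $\Pi\cup\Pi'$.

Unit $\rho$-balls have Euclidean radius at most $2$. So if the $\Pi$-clusters of $x$ and $x'$ both leave $\Lambda_J$, then every $E_j$ occurs, by (L2). The probability that this happens and all trials fail is at most $(1-c)^J$. The expected number of pairs $x,x'$ is $O(n^2)$. Since $B_\rho(y,3L)\subset\Lambda_0$ and $\Lambda_J\subset B_\rho(y,9dL)$, (U) fails with probability at most $Cn^2e^{-c\sqrt L}=o(1/n)$.
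\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Write $Z=Z(X_n)$. A block not contained in $Z$ has $d_M$-diameter at most $40dL/a_n\to0$. Given $\eps>0$, cover the support of $f$ by finitely many open sets of probability less than $\eps/2$. For large $n$ each such block lies in one of these sets. Hence, w.h.p.,
\begin{equation}\label{eq:small}
\text{every block with at least $\eps n$ points is contained in $Z$.}
\end{equation}

Fix $U$. We have $\mu(U)>0$; let $0<\eps<\mu(U)/6$. Choose a compact connected $K\subset U$ that is $\eps$-dense in $U$ and has $\mu(U\setminus K)<\eps$. Apply Lemmas \ref{lem:mass} and \ref{lem:one} with $s$ near $1$. W.h.p.\ there is a block $H$ that comes within $2\eps$ of every point of $U$, with
$$|H\cap Z\cap U|\geq(\mu(U)-2\eps)n,\qquad|(Z\cap U)\setminus H|\leq3\eps n.$$
By \eqref{eq:small}, $H\subset Z$, and any other block has at most $3\eps n$ points in $U$. So $H=G_n(U)$.

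Let $0<b<b'<b_*$. If $G_n(U)\not\subset U_b$, it has a link from some $x\in U_b$ to a point outside $U_b$. A shortest geodesic between them has length at most $1/a_n$ and meets $\{f=b\}$. For large $n$ this forces $f(x)\leq b'$, although $x\in Z$. By Lemma \ref{lem:valley}, we conclude that $G_n(U)\subset U_b$ w.h.p. With (T2) and (T3), this proves (a).

By (T3), $\bigcap_bU_b$ lies in the closure of $U$, whose boundary is contained in the null set $\{f=b_*\}$. Thus $\mu(U_b\setminus U)\to0$ as $b\uparrow b_*$. By Lemma \ref{lem:mass} and the bounds above, the symmetric difference of $G_n(U)$ and $Z\cap U$ has $o(n)$ points in probability. Another use of Lemma \ref{lem:mass} gives (b).

Finally, $\mu$ is concentrated on $\{f>b_*\}$. Choose finitely many components carrying all but $\eps/2$ of its mass. W.h.p.\ their blocks contain all but fewer than $\eps n$ points of $Z$, and \eqref{eq:small} gives (c).
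\end{proof}

\subsection{A uniqueness theorem}
We say that two functors have the \emph{same} limit shapes, or masses, if these agree for every $M$ of dimension $d$, every $f$, and all but countably many $t$.

\begin{theorem}\label{thm:unique}
Let $\cfunc$ be a nontrivial local clustering functor on $\minj$. There is exactly one $\delta>0$ for which $\cfunc$ and $\rfunc_\delta$ have the same limit shapes, namely $\delta=(\lambda_{\rfunc_1}/\lambda_\cfunc)^{1/d}$. Two nontrivial local functors have the same limit shapes and masses if and only if their profiles agree outside a countable set.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:limit}, functors with equal thresholds have the same limit shapes. If the thresholds differ and $t\max f$ lies between them, one functor has a limit shape and the other has none. By scaling, $\lambda_{\rfunc_\delta}=\delta^{-d}\lambda_{\rfunc_1}$. This proves the first assertion.

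Profiles that agree outside a countable set have the same threshold and agree at their common continuity points, so by (T1) they give the same masses. Conversely, take $f$ proportional to $\max(0,1-|x|)$ on $\R^d$ and let $t\to\infty$. The masses determine the profile almost everywhere, and so, by monotonicity, away from its jumps.
\end{proof}

\subsection{Representability without excisiveness}
We now determine which functions arise as profiles.

\begin{definition}
A function $\theta:(0,\infty)\to[0,1]$ is \textbf{admissible} if $\theta(\lambda)=1-e^{-\lambda g(\lambda)}$ for a non-decreasing $g:(0,\infty)\to[0,\infty]$.

For $k\geq2$ and $0<s<R$, let $\omega(k,s,R)$ be the ultrametric space made of $k$ disjoint pairs of points, with distance $s$ within a pair and distance $R$ between points of different pairs.
\end{definition}

\begin{theorem}[\bf Classification of local functors]\label{thm:class}
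\leavevmode
\begin{enumerate}
\item The profile of every nontrivial local clustering functor is admissible.
\item For every admissible $\theta$ there are finite families $\Omega_i$ of spaces $\omega(k,s,R)$ such that the profiles of $\cfunc^{\Omega_i}$ converge to $\theta$ at each of its continuity points, and their thresholds converge to $\inf\{\lambda:\theta(\lambda)>0\}\in[0,\infty]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) This is a Poisson analogue of \cite[Theorem 2.38]{grimmett}. We use Finner's inequality \cite{finner}: if $E_1,\dots,E_b$ are events determined by independent variables, and each variable enters at most $a$ of them, then $\PP(\bigcap E_i)\leq\prod\PP(E_i)^{1/a}$.

Let $a\leq b$ be positive integers. Write $\eta_{b\lambda/a}$ as a union of $b$ independent processes of intensity $\lambda/a$, arranged in a cycle. Let $E_i$ be the event that the cluster of $0$ is finite when only the $a$ consecutive processes starting at the $i$th are used. If the cluster is finite in the whole union, all the $E_i$ occur. Therefore
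$$1-\theta_\cfunc(b\lambda/a)\leq(1-\theta_\cfunc(\lambda))^{b/a}.$$
For $\lambda'>\lambda$, let $b/a$ increase to $\lambda'/\lambda$. By monotonicity, $(1-\theta_\cfunc(\lambda'))^{1/\lambda'}\leq(1-\theta_\cfunc(\lambda))^{1/\lambda}$, which is admissibility.

\medskip\noindent(2) The idea is that $k$ and $R$ set the density at which a test space starts to appear, while $s$ sets the fraction of points it then captures.

For uniformly bounded monotone functions, convergence at continuity points is equivalent to local $L^1$ convergence, so it is metrizable. By a diagonal argument we may therefore assume that $g$ is a step function. Say that it equals $0$ below $\lambda_1$ and $g_j$ on $(\lambda_j,\lambda_{j+1})$, where
$$0<\lambda_1<\dots<\lambda_J<\lambda_{J+1}=\infty,\qquad0<g_1<\dots<g_J<\infty.$$
Define $s_j$ by $v_ds_j^d=g_j$.

\emph{Counting pairs.} An \emph{$s$-pair} is a set of two points at distance at most $s$. The images of morphisms from $\omega(k,s,R)$ are exactly the sets of diameter at most $R$ that are unions of $k$ disjoint $s$-pairs. Let $\mat_s(\xi)$ be the largest number of disjoint $s$-pairs in $\xi$. When a region is cut into cubes, $\mat_s$ of the whole is at least the sum over the cubes. It exceeds that sum by at most the number of points within distance $s$ of their boundaries.

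Cut a large cube into cubes of side $\ell$, apply the law of large numbers, and then let $\ell\to\infty$. This shows that $\mat_s(\eta_\lambda\cap[0,R]^d)/R^d$ converges in probability to a constant $\nu(\lambda,s)>0$. For $\lambda'>\lambda$, a contraction turns $\eta_\lambda$ into $\eta_{\lambda'}$ and preserves $s$-pairs. So $\nu(\lambda',s)\geq(\lambda'/\lambda)\nu(\lambda,s)$, and $\nu$ is strictly increasing in $\lambda$.

Put $V_R=v_d(R/2)^d$. For fixed $\lambda,s,\eps,C$, the following hold w.h.p.\ as $R\to\infty$:
\begin{align}
\mat_s(\eta_\lambda\cap B(0,R/2))&\geq(\nu(\lambda,s)-\eps)V_R,\label{eq:matlow}\\
\mat_s(\eta_\lambda\cap A)&\leq(\nu(\lambda,s)+\eps)V_R\quad\text{for all $A\subset B(0,CR)$ with $\diam A\leq R$.}\label{eq:matup}
\end{align}
To see this, cover $B(0,CR)$ by a grid of cubes of side $\gamma R$, for a small fixed $\gamma$. There are boundedly many cubes, each obeys the limit above, and only $o(R^d)$ points lie within $s$ of their boundaries. For \eqref{eq:matlow}, use the cubes inside the ball. For \eqref{eq:matup}, the cubes meeting $A$ have a union of diameter at most $(1+2\sqrt d\gamma)R$. By the isodiametric inequality its volume is at most $(1+2\sqrt d\gamma)^dV_R$.

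Now set
$$k_j=\lceil\nu(\lambda_j,s_j)V_R\rceil,\qquad\omega_j=\omega(k_j,s_j,R),\qquad\Omega=\{\omega_1,\dots,\omega_J\}.$$
Let $\theta_R$ be the profile of $\cfunc^\Omega$. We compute its limit as $R\to\infty$.

\emph{Upper bound.} Adding a point changes $\mat_s$ by at most $1$. So if $\lambda<\lambda_i$, then by \eqref{eq:matup}, w.h.p.\ no image of $\omega_i$ in $\eta_\lambda\cup\{0\}$ meets $[-R,R]^d$.

Let $\lambda_j<\lambda<\lambda_{j+1}$. If $0$ lies in an image of $\omega_i$ with $i\leq j$, then $\eta_\lambda$ meets $B(0,s_j)$. Hence $\limsup\theta_R(\lambda)\leq1-e^{-\lambda g_j}$.

Let $\lambda<\lambda_1$. Tile $\R^d$ by cubes of side $R$, and mark those that meet an image of some $\omega_i$. The marks have a range of dependence bounded independently of $R$, and marginals tending to $0$. An infinite cluster would give an infinite chain of touching marked cubes. Hence $\theta_R(\lambda)=0$ for large $R$.

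\emph{Lower bound.} Let $\lambda>\lambda_j$. Call a ball of radius $R/2$ \emph{rich} if it contains $k_j+1$ disjoint $s_j$-pairs. All $s_j$-pairs in a rich ball lie in one cluster. Indeed, any $k_j$ of the disjoint pairs form an image of $\omega_j$. Any further pair meets at most two of them, and forms an image with $k_j-1\geq1$ of the others.

Call $v\in\Z^d$ open if $B(Rv/4,R/2)$ is rich for $\eta_\lambda$ and $B(Rv/4,R/8)$ contains an $s_j$-pair. The smaller ball at $v$ lies in the larger ball at each neighbor of $v$, so the pairs at adjacent open sites lie in one cluster. The range of dependence is bounded, and the marginals tend to $1$ by \eqref{eq:matlow}. So w.h.p.\ the site $0$ lies in an infinite open cluster. If also $\eta_\lambda$ meets $B(0,s_j)$, the point $0$ belongs to an $s_j$-pair in the rich ball $B(0,R/2)$, and its cluster is infinite. Hence $\liminf\theta_R(\lambda)\geq1-e^{-\lambda g_j}$.

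These bounds give the convergence of the profiles, and show that the thresholds tend to $\lambda_1$.
\end{proof}

\begin{corollary}\label{cor:rep}
Let $\cfunc$ be a nontrivial local functor, excisive or not. There are finite families $\Omega_i$ of spaces $\omega(k,s,R)$ such that every $\cfunc^{\Omega_i}$ has the same limit shapes as $\cfunc$. Moreover, for every $M$ and $f$ and all but countably many $t$, their limit masses converge to those of $\cfunc$ in total variation.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:class} to $\theta_\cfunc$. Rescale each $\Omega_i$ so that its threshold is exactly $\lambda_\cfunc$. The scale factors tend to $1$, so the monotone profiles still converge at the continuity points of $\theta_\cfunc$. Now use Theorem \ref{thm:limit}, (T1) and dominated convergence.
\end{proof}

\subsection{Excisive functors that are not local}
Excisiveness cannot replace locality in Theorem \ref{thm:limit}, even for functors that stay within a factor of two of single linkage.

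\begin{theorem}\label{thm:nonlocal}
There is an excisive functor $\cfunc$, coarser than $\rfunc_1$ and finer than $\rfunc_2$, with the following property. There are a continuous compactly supported density $f$ on $\R^d$, disjoint balls $A,A'$, and numbers $\eps>0$ and $t_1<t_2$ such that, for every $t\in[t_1,t_2]$:
\begin{itemize}
\item along one sequence of $n$, w.h.p.\ no block of $\cfunc(X_{n,t})$ meets both $A$ and $A'$;
\item along another, w.h.p.\ some block has at least $\eps n$ points in each of $A$ and $A'$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\lambda\in(\lambda_{\rfunc_2},\lambda_{\rfunc_1})$ and put $\beta=5^d\lambda_{\rfunc_1}$. Take small balls $A,A'$ close to each other and strictly on opposite sides of a hyperplane. Choose a continuous $F\geq0$, with support of diameter at most $1$, such that $F<\lambda$ on the hyperplane and $F>\lambda_{\rfunc_2}$ on a connected set containing $A\cup A'$. Make $F$ so large on $A$ that $\int_A\theta_{\rfunc_2}(F)F>\beta$. Let $f=F/\int F$. Choose $\int F<t_1<t_2$ so that $t_2f<\lambda$ on the hyperplane and Theorem \ref{thm:limit} holds for $\rfunc_2$ at $t_1$.

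Let $\Sigma(\ell)$ be the family of spaces that are in one piece under $\rfunc_2$, have diameter at most $\ell$, and have at least $\beta\ell^d$ points.

\begin{claim}
Suppose that $\Omega$ contains $\Delta_2(1)$, that its members have bounded diameter, and that $\cfunc^\Omega$ has threshold greater than $\lambda$. Then the same holds for $\Omega\cup\Sigma(\ell)$, for all large $\ell$.
\end{claim}

Choose $\lambda'$ strictly between $\lambda$ and the threshold of $\cfunc^\Omega$. Then $\lambda'<\lambda_{\rfunc_1}$. Tile $\R^d$ by cubes of side $\ell$. Mark a cube if the concentric cube of side $5\ell$ holds at least $\beta\ell^d$ points of $\eta_{\lambda'}$, or if a $\cfunc^\Omega$-cluster meets the cube and leaves the concentric cube of side $3\ell$. For large $\ell$ the mark is determined by the cube of side $5\ell$. Its probability tends to $0$, by the law of large numbers and Lemma \ref{lem:sub}.

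Every cube met by an infinite cluster of the enlarged family is marked. Indeed, a chain of images, followed until it first leaves the cube of side $3\ell$, stays in the cube of side $5\ell$. It either uses a member of $\Sigma(\ell)$ or uses only $\Omega$. For large $\ell$ there is thus no infinite cluster at intensity $\lambda'$, which proves the claim.

Start with $\Omega_1=\{\Delta_2(1)\}$, and suppose that $\Omega_i$ satisfies the hypotheses of the claim. A block meeting $A$ and $A'$ has diameter bounded below, and has a point within $o(1)$ of the hyperplane. By Lemma \ref{lem:valley}, there is $n_i\geq i$ such that $\cfunc^{\Omega_i}(X_{n_i,t_2})$ has such a block with probability at most $1/i$. Next choose $n_i'\geq i$ so large that $\ell_i=(n_i'/t_1)^{1/d}$ satisfies the claim and $\beta\ell_i^d>\max(n_1,\dots,n_i)$. Put $\Omega_{i+1}=\Omega_i\cup\Sigma(\ell_i)$.

Let $\cfunc$ be represented by $\bigcup_i\Omega_i$. It is excisive by Theorem \ref{thm:cm}. It lies between $\rfunc_1$ and $\rfunc_2$, since every test space is in one piece under $\rfunc_2$. On spaces of $n_i$ points it agrees with $\cfunc^{\Omega_i}$, because the later test spaces have too many points. This gives the first assertion at $t_2$.

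By Theorem \ref{thm:limit}, w.h.p.\ $\rfunc_2(X_{n_i',t_1})$ has a block with at least $\beta\ell_i^d$ points in all and at least $\eps n_i'$ in each of $A,A'$, for a fixed $\eps>0$. Its diameter is at most $\ell_i$, so it belongs to $\Sigma(\ell_i)$ and $\cfunc$ does not split it. This gives the second assertion at $t_1$. Both assertions extend to $[t_1,t_2]$, because the identity $X_{n,t}\to X_{n,t'}$ is a morphism for $t\leq t'$.
\end{proof}

\section{Hierarchical Clustering}\label{sec:hier}

A hierarchical functor $\hfunc$ on $\minj$ gives clustering functors $\hfunc_r$, $r>0$, whose partitions coarsen as $r$ grows. We call it \emph{scale covariant} if $\hfunc_{ar}(a\cdot X)=\hfunc_r(X)$ for all $a,r>0$. Examples are the single linkage dendrogram, the clique dendrograms $\hfunc_r=\cfunc^{\{\Delta_k(r)\}}$, and robust single linkage with a fixed number of neighbors. Carlsson and M\'emoli \cite{cm} characterized the first of these on $\mgen$. On $\minj$ we have the following.

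\begin{theorem}\label{thm:hier}
Let $\hfunc$ be scale covariant, with $\hfunc_1$ nontrivial and local. There is a unique $\delta>0$ such that, for every $M$ and $f$ and all $t$ outside a countable set, the large blocks of $\hfunc_r(X_n)$ and of $\rfunc_{\delta r}(X_n)$ at $r=(t/n)^{1/d}$ have the same limit shapes.

These blocks are also nested in the same way. If $t<t'$ lie outside the countable set, and $U\subset U'$ are components of $\{tf>\lambda_{\hfunc_1}\}$ and $\{t'f>\lambda_{\hfunc_1}\}$, then for either functor the block of $U$ is w.h.p.\ contained in the block of $U'$.
\end{theorem}
\begin{proof}
By covariance, the two partitions are $\hfunc_1(X_{n,t})$ and $\rfunc_\delta(X_{n,t})$. So the first assertion is Theorem \ref{thm:unique}. The block of $U$ lies in some block at level $t'$, which w.h.p.\ has at least $\eps n$ points in $U'$ for some $\eps>0$. By Theorem \ref{thm:limit}(c), this is w.h.p.\ the block of one of finitely many components. By (b), that component is $U'$.
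\end{proof}

\section{Discussion}\label{sec:disc}

On large samples, the freedom gained by passing from $\mgen$ to $\minj$ has a precise description for local schemes. It has no effect on the shapes of the large clusters or on the tree they form, apart from a change of scale. It affects the fraction of points these clusters capture, and up to approximation, admissibility is the only constraint on that fraction.

Several questions remain. Theorem \ref{thm:class} describes the closure of the set of profiles, and we do not know which admissible functions are attained exactly. Not all are, since a functor of range $r$ has $\theta_\cfunc(\lambda)\leq1-e^{-\lambda v_dr^d}$. Corollary \ref{cor:rep} compares shapes and masses, and does not assert that the two schemes select the same sample points. Finally, some natural excisive schemes, such as the components of the $k$-core of a neighborhood graph, are not defined by a local rule. It would be useful to have a condition weaker than locality that admits them and excludes the example of Theorem \ref{thm:nonlocal}.

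\end{document}
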